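\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{{\sf OPT}}
\newcommand{\SA}{{\sf SA}}
\newcommand{\Las}{{\sf Las}}
\newcommand{\GVP}{{\sf GVP}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tr}{tr}

\title{When Lift-and-Project Approximates Graph Pricing:\\
Bounded Degree and Topological-Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has an unlimited supply of products, which are the vertices of a graph. Each consumer sits on an edge and buys its two endpoints if their total price is within her budget. Choosing the prices that maximize revenue is the {\em graph vertex pricing} (\GVP) problem. Constantly many rounds of the Sherali-Adams hierarchy approximate it arbitrarily well on graphs of bounded treewidth or bounded genus. We ask on which other graph classes this happens, and answer the question for all classes that exclude a topological minor. These include all classes of bounded degree.

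Let $\tw_\epsilon(G)$ be the least treewidth that can be guaranteed by deleting a random set that contains each vertex with probability at most $\epsilon<1/2$. It is known that $\tw_\epsilon(G)+2$ rounds give an integrality gap of at most $1/(1-2\epsilon)$. We prove a converse for each individual graph $G$ that excludes a fixed topological minor $H$. For some $\delta=\delta(H,\epsilon)>0$, there is an instance on $G$, with bounded budgets and boundedly many consumers per edge, on which even the Lasserre hierarchy has a gap of at least $1+\delta$ for up to $\delta\cdot\tw_\epsilon(G)$ rounds.

On a class that excludes a topological minor, the gap of either hierarchy therefore tends to one if and only if the class is fractionally treewidth-fragile. We show that the only obstructions in such a class are subgraphs of arbitrarily large girth whose average degree exceeds two by a fixed amount. For Sherali-Adams, the characterization also holds with at most one consumer per edge.
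\end{abstract}

\section{Introduction}

A seller must post one price for each of her products, and she can supply any number of copies. The products are the vertices of a graph $G$. Every consumer is attached to an edge $uv$ and has a budget. Under prices $p$, she pays $p(u)+p(v)$ if this is within her budget, and otherwise she leaves. An edge may have any number of consumers, including none. If $n_e(s)$ denotes the number of consumers on $e$ with budget at least $s$, the seller looks for $p:V(G)\to\mathbb{R}_{\ge0}$ maximizing
\[
\sum_{uv\in E(G)}\bigl(p(u)+p(v)\bigr)\cdot n_{uv}\bigl(p(u)+p(v)\bigr).
\]

This is the {\em graph vertex pricing} (\GVP) problem of Guruswami et al.~\cite{GHK}. Balcan and Blum~\cite{BB} gave a $4$-approximation algorithm. Following work of Khandekar et al.~\cite{KKMS}, Lee~\cite{Lee} showed that beating the factor four is Unique Games hard, and that no constant number of rounds of the Sherali-Adams hierarchy~\cite{SA} beats it.

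Chalermsook, Kintali, Lipton and Nanongkai~\cite{CKLN} asked how the structure of $G$ affects approximability. They showed that constantly many Sherali-Adams rounds have integrality gap $1+\epsilon$ on graphs of bounded treewidth or bounded genus. Their proof follows Baker's technique~\cite{Baker}: delete a small part of the graph so that the rest has bounded treewidth, and round the rest without loss. The classes on which such a deletion is possible, in a randomized sense, are the {\em fractionally treewidth-fragile} classes of Dvo\v{r}\'ak~\cite{Dvo}. Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} proved that on these classes the hierarchy approximates all maximum constraint satisfaction problems of bounded arity.

It is natural to wonder whether a hierarchy can do more for pricing than this argument shows. The lower bounds of \cite{Lee}, like those for other problems in \cite{CMM,Sch}, do not settle this, because they construct their own random graphs and say nothing about a graph given in advance. For solving general constraint problems exactly, treewidth is known to be the limit~\cite{ABD,CRZ}. However, large treewidth alone cannot force a constant gap, as planar grids show.

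In this paper we show that, on graphs excluding a topological minor, neither Sherali-Adams nor the stronger Lasserre hierarchy~\cite{Las} goes beyond Baker's technique. This setting contains the bounded treewidth, bounded genus, minor-free and bounded degree graphs studied in \cite{CKLN}.

\subsection{Our Results}

Call a random set $X\subseteq V(G)$ {\em $\epsilon$-thin} if $\Pr[v\in X]\le\epsilon$ for every vertex $v$. Let $\tw_\epsilon(G)$ be the least $w$ for which there is an $\epsilon$-thin set $X$ such that $G-X$ always has treewidth at most $w$. A class is fractionally treewidth-fragile if $\tw_\epsilon$ is bounded on it for each $\epsilon>0$. We write $\opt$ for the optimal revenue, and $\SA_r$ and $\Las_r$ for the values of the two relaxations after $r\ge2$ rounds. They satisfy $\opt\le\Las_r\le\SA_r$. All our results are unconditional statements about these values; we do not prove {\sf NP}-hardness.

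\paragraph{The number of rounds on a given graph:} The argument of \cite{CKLN,RWZ} gives $\SA_r\le\opt/(1-2\epsilon)$ for $r=\tw_\epsilon(G)+2$ (see Lemma~\ref{lem:upper}). Our main theorem is a lower bound that is linear in the same parameter.

\begin{theorem}\label{thm:main}
For every graph $H$ and every $\epsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Let $G$ exclude $H$ as a topological minor, and let $2\le r\le\delta\cdot\tw_\epsilon(G)$. Then there is a \GVP\ instance on $G$, with at most $1/\delta$ consumers per edge and integer budgets at most $1/\delta$, such that
\[
\Las_r\ge(1+\delta)\,\opt>0 .
\]
\end{theorem}

The gap, the budgets and the number of consumers per edge do not depend on $G$ or $r$. In particular, {\em every} family of bounded degree expanders carries pricing instances that keep a constant gap for a linear number of Lasserre rounds. Our $\delta$ is much smaller than $\epsilon$, so the theorem describes how the number of rounds depends on the graph, and not how it depends on the accuracy.

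\paragraph{The classes on which the hierarchies converge:} Say that a hierarchy {\em converges} on a family of instances if, for every $\epsilon>0$, some fixed number of rounds gives a value of at most $(1+\epsilon)\opt$ on the whole family.

\begin{theorem}\label{thm:class}
Let $\cG$ be a class of graphs that exclude a fixed topological minor. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cG$ is fractionally treewidth-fragile.
\item[(b)] Sherali-Adams converges on all \GVP\ instances on graphs of $\cG$.
\item[(c)] Sherali-Adams converges on those instances that have at most one consumer per edge.
\item[(d)] Lasserre converges on all \GVP\ instances on graphs of $\cG$.
\item[(e)] For every $\gamma>0$ there is $g$ such that every subgraph $K$ of a member of $\cG$ with girth greater than $g$ has $|E(K)|\le(1+\gamma)|V(K)|$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (e) is purely graph-theoretic. In these classes, graphs of large girth with $(1+\gamma)|V|$ edges obstruct Baker's technique in the way that grid minors obstruct bounded treewidth. Our proof also answers, for classes excluding a topological minor, a question from \cite{RWZ}: a subgraph-closed class of this kind is fractionally treewidth-fragile as soon as its members of degree at most $\Delta$ are so for every $\Delta$ (Theorem~\ref{thm:structure}).

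\paragraph{Techniques and earlier work:} We first show that large $\tw_\epsilon(G)$ forces a bounded degree subgraph in which all sets of size up to $\Omega(\tw_\epsilon(G))$ expand. For bounded degree graphs this is the known link between fragility and hyperfiniteness~\cite{Dvo,RWZ}. We extend it using the structure theorem of Grohe and Marx~\cite{GM}. The difficulty is that a torso can be an expander whose edges stand for very long paths in $G$.

The expansion we obtain is weak, while Lasserre lower bounds for linear equations~\cite{Gri,Sch,Tul} need small sets of equations to have many variables that occur only once. We get these by sampling at logarithmically many rates. This adapts an idea that Bartholdi~\cite{Bar} used for cellular automata on nonamenable groups. We then express the equations by budgets without adding any vertex or edge to $G$.

For (c) and (e) we need subgraphs of large girth. Kun~\cite{Kun} found graphs of large girth in a bounded power of a locally expanding graph, and true subgraphs were found under strong expansion assumptions in \cite{Kun,BFK}. We need true subgraphs under weak expansion. We obtain them from a finite version of an argument of Benjamini, Lyons, Peres and Schramm~\cite{BLPS} about spanning forests of infinite nonamenable graphs. Our Sherali-Adams solutions use local Euclidean embeddings, a method of Charikar, Makarychev and Makarychev~\cite{CMM}.

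\paragraph{Organization:} Section~\ref{sec:prelim} contains definitions and basic lemmas. Section~\ref{sec:structure} finds the expanding subgraph. Theorem~\ref{thm:main} is proved in Section~\ref{sec:lasserre}, and Theorem~\ref{thm:class} in Section~\ref{sec:girth}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Integral prices:} Graphs are finite and simple. After scaling, we take all budgets to be even integers. Then some optimal pricing is integral, as observed in \cite{KKMS}. Indeed, once the served consumers are fixed, the best prices solve a linear program with constraints $p(v)\ge0$ and $p(u)+p(v)\le B$. At a vertex of this program, each component of tight edges contains a zero price or an odd cycle, and in both cases its prices are integers. We may therefore restrict prices to $P=\{0,1,\dots,B_{\max}\}$, where $B_{\max}$ is the largest budget. An instance on a subgraph of $G$ is also an instance on $G$.

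\paragraph{The two hierarchies:} An $r$-round Sherali-Adams solution consists of a probability distribution on $P^S$ for every set $S$ of at most $r$ vertices, such that any two of them agree on their common vertices. Its value is the sum of the expected revenues of the edges, and $\SA_r$ is the maximum value. This is the program (LP-$r$) of \cite{CKLN}.

Given finitely many variables with finite domains, a {\em level-$r$ pseudo-expectation} is a real linear functional $\pE$ on the span of the functions of at most $2r$ variables. It must satisfy $\pE1=1$, and $\pE f^2\ge0$ for all $f$ in the span of the functions of at most $r$ variables. Taking the prices as the variables, $\Las_r$ is the maximum of $\pE[\text{revenue}]$. An indicator function is its own square, so $\pE$ defines consistent distributions on all sets of at most $r$ variables. Hence $\Las_r\le\SA_r$.

\begin{lemma}[\cite{CKLN,RWZ}]\label{lem:upper}
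If $r\ge\tw_\epsilon(G)+2$, then every instance on $G$ has $\opt\ge(1-2\epsilon)\SA_r$.
\end{lemma}
\begin{proof}
For every subgraph of treewidth at most $r-1$, some pricing earns at least the value that a given $r$-round solution has on the edges of that subgraph~\cite[Section~5]{CKLN}; see also \cite{WJ}. Apply this to $G-X$, which contains each edge with probability at least $1-2\epsilon$.
\end{proof}

\paragraph{Local expanders:} Throughout, $\Delta\ge2$ and $0<\alpha\le1$. A {\em $(\Delta,\alpha,k)$-expander} is a nonempty graph of maximum degree at most $\Delta$ in which every set $S$ of at most $k$ vertices has at least $\alpha|S|$ neighbors outside $S$. Each of its components has more than $k$ vertices. We will often use the fact that, in a graph of maximum degree $\Delta$, a ball of radius $R$ has at most $\Delta^{R+1}$ vertices. The next lemma is essentially known~\cite{Dvo,RWZ}.

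\begin{lemma}\label{lem:bounded}
Let $G$ have maximum degree at most $\Delta$, and suppose that no subgraph of $G$ is a $(\Delta,\alpha,k)$-expander.
\begin{enumerate}
\item[(i)] Deleting some set of at most $\alpha|V(G)|$ vertices leaves components of at most $k$ vertices.
\item[(ii)] If $\alpha$ is small enough in terms of $\Delta$ and $\epsilon\in(0,1)$, then deleting some $\epsilon$-thin set always leaves components of at most $k$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), find a set $S$ of at most $k$ vertices with fewer than $\alpha|S|$ neighbors. Delete these neighbors, set $S$ aside, and repeat on the rest.

For (ii), by the minimax theorem it suffices to find, for any positive vertex weights $w$ of total one, a suitable set of weight at most $\epsilon$. Put $\lambda=4\Delta/\epsilon$ and $j=\lceil4/\epsilon\rceil$. Delete each vertex that has a neighbor more than $\lambda$ times heavier. This costs at most $\Delta/\lambda=\epsilon/4$. Now $\lfloor\log_\lambda w(v)\rfloor$ changes by at most one along an edge. Delete the lightest of its residue classes modulo $j$, at a cost of at most $\epsilon/4$. Within each remaining component, weights differ by a factor of at most $\lambda^j$. Applying (i) to each component costs at most $\alpha\lambda^j$ in total, which is at most $\epsilon/2$ for small $\alpha$.
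\end{proof}

\paragraph{Cells and handles:} Our instances are built from vertex-disjoint trees in $G$, which we call {\em cells}. Each cell has a {\em handle}. This is a path $xyz$ of $G$ such that $x$ is in the cell, while $y$ and $z$ belong to no cell and to no other handle.

\begin{lemma}\label{lem:cells}
Let $F$ be an $n$-vertex forest of maximum degree at most $\Delta$, and let $L\ge\Delta+2$ be an integer. Then $F$ contains at most $n/L$ cells with handles, each with between $2$ and $(\Delta+1)L$ vertices, that cover all but at most $\Delta n/L$ of the vertices lying in trees of size at least $L$.
\end{lemma}
\begin{proof}
Root a tree of size at least $L$. Repeatedly cut off a lowest vertex whose subtree has at least $L$ vertices, together with that subtree. Add any remainder to the last piece. Each piece has between $L$ and $(\Delta+1)L$ vertices, so it has depth at least two. In each piece take a deepest leaf $z$, its parent $y$ and its grandparent $x$. Remove $y$ and its children, which are at most $\Delta$ vertices. The rest of the piece is a cell with handle $xyz$.
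\end{proof}

\section{Topological-minor-free graphs}\label{sec:structure}

This section reduces both of our theorems to statements about local expanders.

\begin{theorem}\label{thm:structure}
For every $H$ and $\epsilon\in(0,1)$ there are $\Delta$, $\alpha$ and $C$ such that the following holds for all $k\ge1$. If $G$ excludes $H$ as a topological minor and $\tw_\epsilon(G)>Ck$, then some subgraph of $G$ is a $(\Delta,\alpha,k)$-expander.
\end{theorem}

The {\em treedepth} $\td(G)$ is the least number of levels of a rooted forest on $V(G)$ in which every edge of $G$ joins a vertex to one of its ancestors. We have $\tw(G)\le\td(G)$, and $G$ has no path on $2^{\td(G)}$ vertices. Suppose that $A\subseteq V(G)$, and that $J\supseteq G[A]$ is a graph on $A$ in which the neighborhood of each component of $G-A$ is a clique. Then
\begin{equation}\label{eq:glue}
\td(G)\le\td(J)+\td(G-A),
\end{equation}
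because a clique lies on one root-to-leaf path of the forest for $J$, and the component can be hung below it.

In a tree decomposition $(T,(V_t)_{t\in T})$, the {\em torso} at $t$ is obtained from $G[V_t]$ by making $V_t\cap V_{t'}$ a clique for each neighbor $t'$ of $t$. We rely on two known theorems.

\begin{theorem}[Grohe and Marx~\cite{GM}]\label{thm:gm}
For every $H$ there is $c\ge2$ such that every graph excluding $H$ as a topological minor has a tree decomposition in which adjacent bags share at most $c$ vertices, and each torso either has no $K_c$ minor or has at most $c$ vertices of degree greater than $c$.
\end{theorem}

\begin{theorem}[DeVos et al.~\cite{DeVos}; Dvo\v{r}\'ak and Sereni~\cite{DS}]\label{thm:ds}
Every graph with no $K_c$ minor has an $\epsilon$-thin set whose deletion always leaves treedepth bounded in terms of $c$ and $\epsilon$.
\end{theorem}

We now prove Theorem~\ref{thm:structure}. Put $\Delta=c^2$, and assume that $G$ contains no $(\Delta,\alpha,k)$-expander, where $\alpha$ is fixed below. We construct an $\epsilon$-thin set $X$ with $\td(G-X)=O(k)$. All constants depend only on $H$ and $\epsilon$.

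\paragraph{Bounding the depth:} Root the decomposition of Theorem~\ref{thm:gm}. Let $A_t$ be the intersection of $V_t$ with its parent bag (empty at the root), and let $O_t=V_t\setminus A_t$. The sets $O_t$ partition $V(G)$. Draw an arc $t\to t'$ if $A_t$ meets $O_{t'}$, and call the resulting digraph $\vec T$. Arcs go to proper ancestors, and out-degrees are at most $c$. If $G$ has an edge between $O_t$ and $O_{t'}$ with $t\ne t'$, then $t$ and $t'$ are adjacent in $\vec T$.

Any two out-neighbors $t',t''$ of a node $t$ are adjacent. Indeed, if $t''$ is the higher one, then a vertex of $A_t\cap O_{t''}$ lies in all bags between $t$ and $t''$, and hence in $A_{t'}$. Eliminating nodes from the leaves upward shows that $\vec T$ has treewidth at most $c$, so it has no $K_{c+2}$ minor.

By Theorem~\ref{thm:ds}, we can delete an $(\epsilon/4)$-thin set of nodes so that every remaining path of $\vec T$ has at most $h$ nodes, for a constant $h$. We put $O_t$ into $X$ for each deleted node $t$. From now on, nodes and paths refer to what remains of $\vec T$. Let $W_t$ be the union of the sets $O_s$ over all $s\ne t$ that have a directed path to $t$. Each vertex of $G$ lies in at most $c^h$ of the sets $W_t$.

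\begin{claim}\label{clm:top}
Every connected subgraph $K$ of $G$ that avoids the deleted sets $O_t$ has a {\em top node} $t$, meaning that $K$ meets $O_t$ and $V(K)\subseteq O_t\cup W_t$.
\end{claim}
\begin{proof}
The nodes $s$ for which $O_s$ meets $K$ induce a connected subgraph of $\vec T$. Let $t$ be one of them that is closest to the root, and take a shortest undirected path in this subgraph from any $s$ to $t$. Its last arc points to $t$. No inner node has both of its arcs pointing outward, because out-neighbors are adjacent. Thus the path is directed from $s$ to $t$.
\end{proof}

\paragraph{Cutting one torso:} The next claim deals with torso edges that stand for long paths.

\begin{claim}\label{clm:torso}
For each node $t$ there are an $(\epsilon/2)$-thin set $Y_t\subseteq O_t$, an $(\epsilon c^{-h}/4)$-thin set $Z_t\subseteq W_t$, and a graph $J_t\supseteq G[O_t\setminus Y_t]$ on $O_t\setminus Y_t$ with $\td(J_t)=O(k)$, such that the neighbors in $O_t\setminus Y_t$ of any component of $G[W_t\setminus Z_t]$ form a clique of $J_t$.
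\end{claim}
\begin{proof}
Each component of $G[W_t]$ lies below a single child $t_1$ of $t$ in $T$. Its neighbors in $O_t$ belong to $A_{t_1}$, which is a clique of the torso with at most $c$ vertices. If the torso has no $K_c$ minor, we take $Z_t=\emptyset$, obtain $Y_t$ from Theorem~\ref{thm:ds}, and let $J_t$ be the torso restricted to $O_t\setminus Y_t$.

Otherwise, let $U$ be the set of vertices of $O_t$ with degree at most $c$ in the torso, so $|O_t\setminus U|\le c$. Put $\ell=\lceil4c^h/\epsilon\rceil$ and choose $\rho$ uniformly from $\{1,\dots,\ell\}$. Let $Z_t$ be the set of vertices at distance exactly $\rho$ from $U$ in $G[U\cup W_t]$.

Call distinct $a,b\in U$ {\em close} if they are joined by a path of length at most $2\ell$ whose inner vertices, if any, are in $W_t$. Close vertices are adjacent in the torso. Fix one such path for each close pair, and let $G_t$ be the union of $U$ and these paths. A vertex of $U$ is an end of at most $c$ paths, and a vertex of $W_t$ lies on at most $\binom c2$ paths. So $G_t$ is a subgraph of $G$ of maximum degree at most $\Delta$.

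Let $a,b\in U$ be neighbors of a component $K$ of $G[W_t\setminus Z_t]$. We show that their distance in $G_t$ is at most $2\ell c$. The component has a vertex at distance one from $U$ and no vertex at distance $\rho$, so all its vertices are at distance less than $\rho$. Follow a path from $a$ to $b$ through $K$, and replace each vertex by a nearest vertex of $U$. Consecutive vertices of the new sequence are equal or close, and they all belong to one set $A_{t_1}$. Hence $a$ and $b$ are connected by a chain of fewer than $c$ close pairs.

Choose $\alpha$ so that Lemma~\ref{lem:bounded}(ii) applies with $\epsilon'=\epsilon/(2\Delta^{2\ell c+1})$. This gives an $\epsilon'$-thin set $X_t$ such that the components of $G_t-X_t$ have at most $k$ vertices. Let $Y_t$ consist of the vertices of $U$ within distance $2\ell c$ of $X_t$ in $G_t$. This set is $(\epsilon/2)$-thin. In $J_t$, join two vertices of $U\setminus Y_t$ if they lie in the same component of $G_t-X_t$, and join each vertex of $O_t\setminus U$ to all other vertices. Then $\td(J_t)\le k+c$. Vertices of $U\setminus Y_t$ at distance at most $2\ell c$ in $G_t$ are adjacent in $J_t$, which gives the remaining properties.
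\end{proof}

\paragraph{Putting the pieces together:} Add all the sets $Y_t$ and $Z_t$ to $X$. A vertex is in $X$ with probability at most $\epsilon/4+\epsilon/2+\epsilon/4$. Let $K$ be a connected subgraph of $G-X$ with top node $t$. By Claim~\ref{clm:torso} and \eqref{eq:glue},
\[
\td(K)\le O(k)+\td(K-O_t).
\]
The top node of each component of $K-O_t$ has a directed path of positive length to $t$. The recursion therefore ends after at most $h$ steps, and $\td(G-X)=O(hk)=O(k)$. This proves Theorem~\ref{thm:structure}. \qed

\section{Integrality gap of the Lasserre relaxation on local expanders}\label{sec:lasserre}

\begin{theorem}\label{thm:lasserre}
For all $\Delta$ and $\alpha$ there is $\delta\in(0,1)$ such that, for $2\le r\le\delta k$, every $(\Delta,\alpha,k)$-expander carries an instance with $\Las_r\ge(1+\delta)\opt>0$. The instance has at most $1/\delta$ consumers per edge, and its budgets are at most $1/\delta$.
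\end{theorem}

We first note that this implies Theorem~\ref{thm:main}. Take $\Delta,\alpha,C$ from Theorem~\ref{thm:structure} and $\delta$ from Theorem~\ref{thm:lasserre}, and let $k=\tw_\epsilon(G)/(2C)$. If $2\le r\le\delta k$, then $k\ge1$ and $G$ contains a $(\Delta,\alpha,k)$-expander. The instance on that subgraph proves Theorem~\ref{thm:main} with the constant $\min\{\delta,\delta/(2C)\}$.

\subsection{Linear equations on a local expander}

\begin{lemma}\label{lem:linear}
For all $\Delta$ and $\alpha$ there are positive integers $R,m$ and a prime $q$ such that the following holds with $D=\Delta^{R+1}$. On every $(\Delta,\alpha,k)$-expander there is a linear system over $\mathbb{F}_q$ with $m$ unknowns and $2m$ equations at each vertex, such that:
\begin{enumerate}
\item[(i)] the equations at $v$ involve only unknowns within distance $R$ of $v$;
\item[(ii)] every assignment violates an equation at a quarter or more of the vertices;
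\item[(iii)] for every integer $t$ with $D\le t\le k/(4D)$, some level-$t$ pseudo-expectation gives value one, for every $v$, to the indicator that the equations at $v$ hold. Here the $m$ unknowns at a vertex count as one variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2D\rceil+1$. Since $J$ grows linearly in $R$, we can choose $R$ with $(1+\alpha)^R\ge32J$. Write $\mathcal{B}(S)$ for the set of vertices within distance $R$ of $S$, and put $s=k/D$. If $|S|\le s$, then $|\mathcal{B}(S)|\le k$, and applying the expansion property $R$ times gives
\begin{equation}\label{eq:growth}
|\mathcal{B}(S)|\ge32J|S|.
\end{equation}

{\em The unknowns.} The unknowns at a vertex $x$ are indexed by the pairs $(j,\omega)$ with $j\in\{1,\dots,J\}$ and $\omega\in\{1,\dots,2^J\}^D$. Thus $m=J2^{JD}$. Give the vertices of $\mathcal{B}(x)$ distinct numbers from $\{1,\dots,D\}$. We say that the vertex numbered $i$ {\em uses} the unknown $(j,\omega)$ at $x$ if $\omega_i\le2^{J-j}$.

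For a nonempty set $I\subseteq\mathcal{B}(x)$, take the $j$ with $2|I|\le2^j<4|I|$. The fraction of $\omega$ for which exactly one vertex of $I$ uses $(j,\omega)$ is
\[
|I|\,2^{-j}(1-2^{-j})^{|I|-1}\ge\tfrac14\cdot\tfrac12 .
\]
So at least $m/(8J)$ unknowns at $x$ have exactly one user in $I$. Apply this to $I=S\cap\mathcal{B}(x)$ for each $x\in\mathcal{B}(S)$. By \eqref{eq:growth}, if $|S|\le s$ then at least $4m|S|$ unknowns have exactly one user in $S$.

{\em The equations.} Fix a prime $q>Dm$. Each vertex $v$ assigns distinct elements $c_{v,u}\in\mathbb{F}_q$ to the unknowns $\xi_u$ that it uses. Its equations are
\[
\sum_{u\text{ used by }v}c_{v,u}^{\,i}\,\xi_u=b_{v,i}\qquad(i=0,\dots,2m-1),
\]
where $0^0=1$. Write the whole system as $M\xi=b$. For a vector indexed by equations or by unknowns, let $|\cdot|$ be the number of vertices at which it has a nonzero entry.

In a nontrivial combination of the equations at $v$, the coefficients are values of a nonzero polynomial of degree less than $2m$. Hence fewer than $2m$ of the unknowns used by $v$ get coefficient zero. Now let $\lambda$ be a combination of equations that is nonzero exactly at the vertices of $S$, where $|S|\le s$. Among the unknowns with exactly one user in $S$, at least $4m|S|-2m|S|$ have a nonzero coefficient. Each vertex holds $m$ unknowns, so
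\begin{equation}\label{eq:boundary}
|M^{\top}\lambda|\ge|\lambda|\qquad\text{whenever }|\lambda|\le s .
\end{equation}

{\em The right-hand side.} Let $n$ be the number of vertices. The number of vectors $b$ for which (ii) fails is at most $q^{mn}\cdot2^n\cdot q^{mn/2}$: choose the assignment, the set of vertices with a violated equation, and the entries of $b$ at these vertices. This is less than $q^{2mn}$, so we can fix a vector $b$ that satisfies (ii).

{\em The pseudo-expectation.} This step follows \cite{Gri,Sch,Tul}. Let $e(z)=\exp(2\pi\mathrm{i}z/q)$ and $\chi_a(\xi)=e(a\cdot\xi)$. Over $\mathbb{C}$, the functions of at most $2t$ vertices have the same span as the characters $\chi_a$ with $|a|\le2t$. For such $a$ define
\[
\pE\chi_a=\begin{cases}e(\lambda\cdot b)&\text{if }a=M^{\top}\lambda\text{ for some }\lambda\text{ with }|\lambda|\le s,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:boundary}, any such $\lambda$ has $|\lambda|\le2t$. It is unique, because $4t\le s$ and so \eqref{eq:boundary} applies to the difference of two candidates. We have $\pE1=1$, and $\pE$ is real on real functions since $\pE\chi_{-a}=\overline{\pE\chi_a}$.

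Among vectors with $|a|\le t$, write $a\sim a'$ if $a-a'=M^{\top}\lambda$ with $|\lambda|\le s$. Every such witness has $|\lambda|\le2t$, so the sum of two witnesses is a witness, and $\sim$ is an equivalence relation. Fix a representative $a_0$ of each class. For $a\sim a_0$ put $\zeta_a=e(\lambda\cdot b)$, where $\lambda$ is the witness for $a-a_0$. Then $\pE\chi_{a-a'}$ equals $\zeta_a\overline{\zeta_{a'}}$ if $a\sim a'$, and zero otherwise. For a real function $f=\sum_{|a|\le t}f_a\chi_a$ we get
\[
\pE f^2=\sum_{\text{classes }\mathcal{C}}\Bigl|\sum_{a\in\mathcal{C}}f_a\zeta_a\Bigr|^2\ge0 .
\]
Finally, the indicator of the equations at $v$ is the average of $e(-\lambda\cdot b)\chi_{M^{\top}\lambda}$ over all $\lambda$ supported at $v$. Each of these terms has pseudo-expectation one.
\end{proof}

\subsection{From equations to prices}

We now prove Theorem~\ref{thm:lasserre}. Let $G$ be a $(\Delta,\alpha,k)$-expander on $n$ vertices. Since $k\ge2/\delta$, we may assume that $k$ exceeds any given constant.

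A consumer sees only the sum of two prices, so we need a way to restrict a single price to a list. The handles will serve this purpose.

\paragraph{An expander made of cells:} Apply Lemma~\ref{lem:cells} with $L=\lceil8\Delta^2/\alpha\rceil$ to a forest consisting of a spanning tree of each component of $G$. Every tree has more than $k\ge L$ vertices, so at most $\Delta n/L$ vertices lie outside the cells. Form a graph on the cells by joining two of them if $G$ has an edge between them. Its maximum degree is at most $\Delta'=\Delta(\Delta+1)L$. We claim that it contains a $(\Delta',\alpha',k')$-expander $Q$, where
\[
\alpha'=\frac{\alpha}{8\Delta(\Delta+1)},\qquad k'=\frac{k}{(\Delta+1)L}.
\]
Otherwise, by Lemma~\ref{lem:bounded}(i), deleting at most $\alpha'n/L$ cells leaves components of at most $k'$ cells. Let $X$ consist of the vertices in the deleted cells and the vertices outside all cells. Then $|X|\le\alpha n/(4\Delta)$, and each component $S$ of $G-X$ has at most $k$ vertices. Each such $S$ sends at least $\alpha|S|$ edges to $X$. This gives $\alpha(n-|X|)\le\Delta|X|\le\alpha n/4$, a contradiction.

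\paragraph{Labels:} Apply Lemma~\ref{lem:linear} to $Q$, obtaining constants $R,m,q,D$, and let $N=|V(Q)|$. We assume $2\le r\le k'/(4D^2)$, so that (iii) holds with $t=Dr$. A {\em label} of a cell $v$ is an assignment to the unknowns within distance $R$ of $v$ that satisfies the equations at $v$. Labels of adjacent cells are {\em compatible} if they agree on their common unknowns. By (iii), every edge of $Q$ has a compatible pair of labels.

Every choice of labels has at least $N/(4D)$ incompatible edges. To see this, read the unknowns at each cell from that cell's own label. If all edges inside $\mathcal{B}(v)$ are compatible, then following shortest paths from $v$ shows that this assignment agrees with the label of $v$. In that case the equations at $v$ hold. The claim follows from (ii), since an edge lies inside at most $D$ balls.

\paragraph{Intended prices:} Number the labels of each cell by distinct integers between $1$ and $A=q^{Dm}$. Color $Q$ properly with the colors $0,\dots,\Delta'$, and put $B=10(A+1)^{\Delta'+1}$. The {\em code} of label $i$ at a cell of color $j$ is $10i(A+1)^j$.

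Consider a cell with handle $xyz$, and a label with code $\kappa$. The cell is a tree, so it has two sides. The intended price is $\kappa$ on the side containing $x$ and $B-\kappa$ on the other side. On the handle it is $0$ at $y$ and $2$ at $z$.

For each edge of $Q$, select one edge of $G$ between the two cells and call it a {\em link}. The sum of the intended prices on a link is a positive multiple of $10$. It equals a constant plus $\pm10i(A+1)^j\pm10i'(A+1)^{j'}$, with fixed signs and $j\ne j'$. It therefore determines the two labels $i$ and $i'$.

\paragraph{Consumers:} We give each edge that we use a nonempty set $\Sigma$ of {\em targets}.
\begin{itemize}
\item For an edge of a cell of $Q$, $\Sigma=\{B\}$.
\item For the handle edge $xy$ of such a cell, $\Sigma$ is the set of codes of its labels. For $yz$, $\Sigma=\{2\}$.
\item For a link, $\Sigma$ is the set of intended sums of the compatible pairs of labels.
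\end{itemize}
All targets are even integers between $2$ and $2B$. Let $W=(2B)!$. On each of these edges, place consumers with budgets in $\Sigma$ so that, for every $\sigma\in\Sigma$, exactly $W/\sigma$ of them have budget at least $\sigma$. Under integer prices, the edge earns $W$ if its price sum is a target, and at most $W-1$ otherwise. Let $E_0$ be the number of edges used. Then $E_0\le C'N$, where $C'=(\Delta+1)L+2+\Delta'$.

\begin{claim}
$\Las_r\ge WE_0$.
\end{claim}
\begin{proof}
Given an assignment to the unknowns, give each cell the intended prices of the label that the assignment induces. If it violates the equations of that cell, use a fixed label instead. Unused vertices get price zero. Every price is a function of the unknowns at no more than $D$ cells. So the pseudo-expectation of level $Dr$ yields one of level $r$ on the prices. The revenue of an edge depends on the unknowns at no more than $2D\le Dr$ cells. Their local distribution is supported on assignments that satisfy the equations of the one or two cells concerned, and on each such assignment the edge earns $W$.
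\end{proof}

\begin{claim}
$\opt\le WE_0-N/(4D\Delta')$.
\end{claim}
\begin{proof}
Take an integral optimal pricing $p$. Call an edge with targets {\em bad} if its price sum is not a target. Call a cell {\em intact} if neither the cell nor its handle has a bad edge. In an intact cell we have $0\le p(y)\le2$, and $p(x)+p(y)$ is the code of a label. Give the cell this label. Every price in the cell is $p(x)$ or $B-p(x)$, so it is within $2$ of the intended price. Label the other cells arbitrarily.

Suppose that a link between intact cells is not bad. Its price sum is a target and lies within $4$ of the intended sum. Both numbers are multiples of $10$, so they are equal, and the two labels are compatible. Hence every incompatible edge of $Q$ has a bad link or a cell that is not intact. One bad edge accounts for at most $\Delta'$ of them. There are thus at least $N/(4D\Delta')$ bad edges, and each loses at least one.
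\end{proof}

The two claims give $\Las_r/\opt\ge1+1/(4D\Delta'WC')$. All constants depend only on $\Delta$ and $\alpha$, so Theorem~\ref{thm:lasserre} follows. \qed

\section{Subgraphs of large girth and one consumer per edge}\label{sec:girth}

\subsection{Subgraphs of large girth}

\begin{theorem}\label{thm:girth}
For all $\Delta$ and $\alpha$ there is $\gamma>0$ such that the following holds for all $\beta>0$ and $g$, provided that $k$ is large enough in terms of $\Delta,\alpha,\beta,g$. Every $n$-vertex $(\Delta,\alpha,k)$-expander has a spanning forest $F$ with at most $\beta n$ trees, and a set $E^*$ of at least $\gamma n$ edges between distinct trees, such that $F\cup E^*$ has girth greater than $g$.
\end{theorem}

\begin{proof}
Following the idea in \cite{BLPS}, we take a random spanning forest and add a sparse random set of edges.

{\em The random walk.} Let $\mathcal{L}$ be the Laplacian and let $\Pi=I-\mathcal{L}/(2\Delta)$. This is a symmetric stochastic matrix with eigenvalues in $[0,1]$. If $f$ is supported on at most $k$ vertices, then expansion of the level sets of $f^2$ and the Cauchy-Schwarz inequality give
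\[
\alpha\|f\|^2\le\sum_{uv\in E}|f(u)^2-f(v)^2|\le\langle f,\mathcal{L}f\rangle^{1/2}\,(2\Delta\|f\|^2)^{1/2}.
\]
So every principal submatrix of $\Pi$ of size at most $k$ has norm at most $\rho=1-\alpha^2/(4\Delta^2)$. Balls of radius $t_0=\lfloor\log_\Delta k\rfloor-1$ have at most $k$ vertices, and hence $\Pi^t(x,x)\le\rho^t$ for $t\le t_0$. As $\Pi^t(x,x)$ is nonincreasing in $t$, we have $\Pi^t(x,x)\le\rho^t+\eta$ for all $t$, where $\eta=\rho^{t_0}$ tends to zero as $k$ grows.

Kill the walk with probability $\theta$ before each step. The expected number of visits to $z$ by a walk from $x$ is $\Gamma(x,z)$, where $\Gamma=\sum_{t\ge0}(1-\theta)^t\Pi^t$. Put $\kappa=1/(1-\rho)$. From $\Gamma^j=\sum_t\binom{t+j-1}{t}(1-\theta)^t\Pi^t$ we obtain
\begin{equation}\label{eq:trace}
\tr\Gamma^j\le n(\kappa^j+\eta\theta^{-j}).
\end{equation}

{\em The forest.} Generate $F$ by Wilson's algorithm. Go through the vertices in some order. From each vertex that is not yet in the forest, run an independent killed walk until it hits the forest or dies, and add its loop-erasure. If the walk dies, its last vertex becomes the root of a new tree. The distribution of the rooted forest does not depend on the order~\cite{Wil}. Putting $x$ first shows that $x$ is a root with probability $\theta\Gamma(x,x)$. By \eqref{eq:trace}, the expected number of trees is at most $n(\theta\kappa+\eta)$.

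Fix vertices $x_1,y_1,\dots,x_j,y_j$. We claim that
\begin{equation}\label{eq:disjoint}
\Pr[\text{there are distinct trees }T_1,\dots,T_j\text{ with }x_i,y_i\in T_i]\le\prod_{i=1}^j\Gamma^2(x_i,y_i).
\end{equation}
Sample $2j$ independent killed walks from these vertices, and use them for the first steps of the algorithm, in the given order. On the event in question, the walk from $x_i$ starts a new tree, and the walk from $y_i$ must hit it. So these two walks meet for every $i$. The $j$ meeting events are independent, and the $i$-th has probability at most $\sum_z\Gamma(x_i,z)\Gamma(y_i,z)=\Gamma^2(x_i,y_i)$. This proves \eqref{eq:disjoint}.

With $j=1$, we see that the tree containing a given vertex has expected size at most $\theta^{-2}$. If $k\ge2\theta^{-2}$, then in expectation at least $n/2$ vertices lie in trees of size at most $k$. These trees expand, so the expected number of edges between distinct trees is at least $\alpha n/4$.

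{\em The extra edges.} Select each edge between distinct trees independently with probability $\pi$. Contract the trees, so that the selected edges form a loopless multigraph. The adjacency matrix of the expander is entrywise at most $2\Delta\Pi$. By \eqref{eq:disjoint} and \eqref{eq:trace}, the expected number of cycles of length $j\ge2$ in the multigraph is at most
\[
(2\Delta\pi)^j\tr\bigl((\Gamma^2\Pi)^j\bigr)\le(2\Delta\pi)^j\tr\Gamma^{2j}\le n(2\Delta\pi)^j(\kappa^{2j}+\eta\theta^{-2j}).
\]

Choose $\pi>0$ with $2\Delta\pi\kappa^2\le1/2$ and $2(2\Delta\pi\kappa^2)^2\le\alpha\pi/16$, and put $\gamma=\alpha\pi/16$. This depends only on $\Delta$ and $\alpha$. Next choose $\theta$ with $(\Delta/\beta)\theta\kappa\le\gamma$. Finally, take $k\ge2\theta^{-2}$ so large that $\eta(g\theta^{-2g}+\Delta/\beta)\le\gamma$. Then
\[
\#\{\text{selected edges}\}-\#\{\text{cycles of length at most }g\}-(\Delta/\beta)\cdot\#\{\text{trees}\}
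\]
has expectation at least $4\gamma n-3\gamma n$. Fix an outcome in which it is at least $\gamma n$. There are at most $\Delta n$ selected edges, so there are at most $\beta n$ trees. Remove one selected edge from each cycle of length at most $g$, and let $E^*$ consist of the others. A cycle of length at most $g$ in $F\cup E^*$ would give a cycle of length at most $g$ in the multigraph, so there is none.
\end{proof}

\subsection{Integrality gap of the Sherali-Adams relaxation}

\begin{theorem}\label{thm:single}
For all $\Delta$ and $\alpha$ there is $\delta>0$ such that, for every $r\ge2$ and all $k$ large enough in terms of $\Delta,\alpha,r$, every $(\Delta,\alpha,k)$-expander carries an instance with at most one consumer per edge and $\SA_r\ge(1+\delta)\opt>0$.
\end{theorem}

The fractional solution comes from the following lemma, which uses the method of \cite{CMM}.

\begin{lemma}\label{lem:signs}
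For all $r\ge2$ and $\zeta\in(0,1)$ there is $g$ with the following property. Give arbitrary signs to the edges of a graph of girth greater than $g$. Then there are consistent distributions of spins $s\in\{\pm1\}^S$ on the sets $S$ of at most $r$ vertices, each invariant under $s\mapsto-s$, such that for every edge $uv$ the product $s_us_v$ equals the sign of $uv$ with probability at least $1-\zeta$.
\end{lemma}
\begin{proof}
Put $\tau=\zeta^2/(2r^2)$, $J=\lceil r^3/\tau\rceil$ and $g=3\cdot2^J$. On $S$, let $R_j$ be the zero-one matrix of the relation $\mathrm{dist}(u,v)\le2^j$, and let
\[
K=\tau I+\frac{1-\tau}{J}\sum_{j=1}^JR_j .
\]
The relation is transitive unless some distance in $S$ lies in $(2^j,2^{j+1}]$. So all but at most $r^2$ of the matrices $R_j$ are positive semidefinite, and the others have eigenvalues at least $-r$. Hence $K$ is positive semidefinite, and it is the Gram matrix of unit vectors in $\mathbb{R}^r$.

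Partition these vectors by a grid of cubes of side $1/\sqrt r$, after applying a uniformly random shift and a uniformly random orthogonal map to the grid. The law of the partition depends only on the Gram matrix, so it is consistent under restriction to subsets. Adjacent vertices have vectors at distance $\sqrt{2\tau}$, and are separated with probability at most $r\sqrt{2\tau}=\zeta$. Vertices at graph distance greater than $2^J$ have orthogonal vectors. They are always separated, since the cubes have diameter one.

Two vertices in the same part are joined by a unique shortest path. Require the product of their spins to equal the product of the signs on that path. These requirements are consistent, because for any three vertices of a part, the three paths form a closed walk in a tree. Thus each part has exactly two valid assignments, which are opposite. Choose one of them uniformly and independently in each part.
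\end{proof}

We now prove Theorem~\ref{thm:single}. Take $\gamma$ from Theorem~\ref{thm:girth}. Let $L\ge\max\{\Delta+2,\,100/\gamma,\,4\Delta^2/\gamma\}$ be an integer, and put
\[
\beta=\frac{\gamma}{4\Delta L},\qquad M=\Delta(\Delta+1)L,\qquad B=16M,\qquad\delta=\frac{\gamma}{32MB\Delta}.
\]
Take $g$ from Lemma~\ref{lem:signs} with $\zeta=\delta$, obtain $F$ and $E^*$ from Theorem~\ref{thm:girth}, and apply Lemma~\ref{lem:cells} to $F$. At most $\beta nL+\Delta n/L\le\gamma n/(2\Delta)$ vertices lie outside the cells. The {\em links} are the edges of $E^*$ with both ends in cells. Their number $\ell$ is at least $\gamma n/2$, so there are at most $\ell/50$ cells. Each cell meets at most $M$ links.

\paragraph{Hard and soft edges:} Declare all edges of the cells {\em hard}, and declare each link hard or {\em soft} by an independent fair coin. Consider spins $s_v\in\{-1,0,1\}$ on the vertices of the cells. A hard edge $uv$ is {\em satisfied} if $s_u+s_v=0$, and a soft link is satisfied if $s_u=s_v\ne0$. Call $s$ {\em proper} if it satisfies all edges of the cells.

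There are at most $3^{\ell/50}$ proper assignments. A fixed one satisfies each link independently with probability at most $1/2$. By Hoeffding's inequality, it satisfies more than $3\ell/4$ links with probability at most $e^{-\ell/8}$. We can therefore fix the coins so that every proper assignment leaves at least $\ell/4$ links unsatisfied.

\paragraph{Consumers:} Each hard edge gets one consumer with budget $B$, and each soft link gets one with budget $4$. Consider a cell $K$ with handle $xyz$. For proper $s$, the sum of $s_u$ over the ends $u\in K$ of soft links, counted with multiplicity, equals $h_Ks_x$ for a fixed integer $h_K$ with $|h_K|\le M$. We use the handle to cancel this term.
\begin{itemize}
\item If $h_K<0$, put a consumer with budget $2|h_K|$ on $xy$. Call $x$ the {\em anchor} and $y$ the {\em tip}.
\item If $h_K>0$, add $y$ to the cell with $xy$ as a hard edge, and put a consumer with budget $2|h_K|$ on $yz$. Now $y$ is the anchor and $z$ is the tip.
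\end{itemize}
If $h_K=0$, the handle is unused. For proper $s$, the anchor $a$ satisfies $|h_K|s_a=-h_Ks_x$. Put
\[
V^*=B\cdot\#\{\text{hard edges}\}+2\cdot\#\{\text{soft links}\}+\sum_K|h_K|,
\]
and note that $V^*\le B\Delta n$.

\begin{claim}
$\SA_r\ge(1-\delta)V^*$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:signs} with sign $-1$ on hard edges and $+1$ on soft links. Price a vertex at $2$ if its spin is $1$, and at $B-2$ otherwise. Price the tip of $K$ at $2|h_K|-2$, and unused vertices at zero. In expectation, a hard edge earns at least $(1-\delta)B$, a soft link earns at least $4\cdot(1-\delta)/2$, and the consumer at the tip of $K$ pays $|h_K|$.
\end{proof}

\begin{claim}
$\opt\le(1-2\delta)V^*$.
\end{claim}
\begin{proof}
Take an integral optimal pricing $p$. The {\em loss} of a hard edge is $B$ minus its revenue, and $\Lambda$ denotes the total loss. Call a vertex {\em cheap} if its price is at most $2M$. Call a cell {\em broken} if its edges lose at least $12M$ in total.

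In a cell that is not broken, all consumers on its edges are served. If $u$ and $v$ lie on opposite sides of such a cell, the alternating sum along the path between them gives $p(u)+p(v)>B-12M=4M$. So at most one side contains a cheap vertex. If there is such a side, give it spin $1$ and give the other side spin $-1$. Give spin $0$ to all remaining cells, including the broken ones. This assignment $s$ is proper.

The consumers on soft links and at tips pay at most $6M$ per broken cell that they touch, and so at most $\Lambda/2$ over all broken cells. Any other such consumer is served only if her endpoints in cells have spin $1$. For spins in $\{-1,0,1\}$ we have
\[
4\cdot\one[s_u=s_v=1]\le2+s_u+s_v-\one[uv\text{ is unsatisfied}]
\]
on a soft link $uv$, and
\[
2|h_K|\cdot\one[s_a=1]\le|h_K|-h_Ks_x
\]
at an anchor $a$. When we add these inequalities, the terms linear in $s$ cancel. Hence
\[
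V^*-\opt\ge\Lambda/2+\#\{\text{unsatisfied soft links}\}.
\]

In a cell with no loss, $s_v=1$ exactly when $p(v)\le2M$, and $s_v=-1$ exactly when $p(v)\ge B-2M$. So a hard link with no loss between two such cells is satisfied. Losses are integers, and therefore at most $M\Lambda$ hard links are unsatisfied. Since at least $\ell/4$ links are unsatisfied, we get
\[
V^*-\opt\ge\frac{\ell}{8M}\ge\frac{\gamma n}{16M}\ge2\delta V^*.\qedhere
\]
\end{proof}

As $(1-\delta)/(1-2\delta)\ge1+\delta$, the two claims prove Theorem~\ref{thm:single}. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

Lemma~\ref{lem:upper} shows that (a) implies (b), and (b) clearly implies (c) and (d).

Suppose that (a) fails. By Theorem~\ref{thm:structure}, there are fixed $\Delta$ and $\alpha$ such that members of $\cG$ contain $(\Delta,\alpha,k)$-expanders for all $k$. Then (d) fails by Theorem~\ref{thm:lasserre}, and (c) fails by Theorem~\ref{thm:single}. Theorem~\ref{thm:girth} with $\beta=\gamma/2$ gives subgraphs of arbitrarily large girth with $n$ vertices and at least $(1+\gamma/2)n$ edges, so (e) fails as well.

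It remains to show that (a) implies (e). Fix $\gamma\in(0,1]$, and let $w$ bound $\tw_{\gamma/8}$ on $\cG$. Take an integer $j>2w/\gamma$ and put $g=8j+2$. Suppose that some subgraph of girth greater than $g$ has more than $1+\gamma$ edges per vertex. Deleting a $(\gamma/8)$-thin set keeps each edge with probability at least $1-\gamma/4$, and $(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$. So there is a connected graph of treewidth at most $w$ and girth greater than $g$, with $n>g$ vertices and at least $(1+\gamma/2)n$ edges.

In this graph, choose a maximal set of vertices at pairwise distance greater than $2j$, and grow a breadth-first forest from it. Each tree has depth at most $2j$ and at least $j$ vertices. By the choice of $g$, contracting the trees creates no loops or parallel edges. The result is a simple graph of treewidth at most $w$, with at most $n/j$ vertices and at least $\gamma n/2$ edges. Such a graph has at most $wn/j<\gamma n/2$ edges, a contradiction. \qed

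\paragraph{Boolean equations:} The signed graph in the proof of Theorem~\ref{thm:single} is also an instance of {\sf Max-2Lin(2)}, the signed version of {\sf Max-Cut}. An assignment of spins $\pm1$ becomes proper once we correct the cells that contain a violated edge, so it violates at least $\ell/(4M)$ edges. Lemma~\ref{lem:signs} gives a Sherali-Adams solution that satisfies almost all edges. Together with the upper bound of \cite{RWZ}, this shows that the conditions of Theorem~\ref{thm:class} are also equivalent to the convergence of Sherali-Adams for {\sf Max-2Lin(2)} on subgraphs of members of $\cG$.

\section{Open Problems}

We have determined when the Sherali-Adams and Lasserre hierarchies converge for \GVP\ on classes that exclude a topological minor. That assumption is used only in Theorem~\ref{thm:structure}, and we do not know the right characterization for arbitrary classes. Our Lasserre instances place several consumers on an edge, and we do not know whether one is enough. It would also be useful to have $\delta$ polynomial in $\epsilon$ in Theorem~\ref{thm:main}. Finally, our lower bounds apply to relaxations only. Is there a standard complexity assumption under which \GVP\ has no {\sf PTAS} on any family of bounded degree expanders?

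\end{document}
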